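# Partial World Models Match Pretrained Models in Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained model can guide a search without storing any transition explicitly. Can such implicit knowledge be worth more than a partial world model of similar size? We show that it cannot, in two settings with deterministic dynamics that are drawn independently across states.

First, consider any task distribution and any agent that holds $B$ bits about the world and searches adaptively through $L$ stages. A search that knows nothing about the sampled world reaches either the goal or one of $O(BL\log|\mathcal S|)$ fixed states nearly as often as the agent succeeds. In a communicating world with few goals, a small partial model therefore replaces the agent. Its size does not depend on the search budget $T$, whereas the known reduction needs about $BT$ transitions.

Second, in a random world with $N$ states and no stage structure, the best success probability at search depth $L\le T\le\sqrt N$ is $\widetilde O(BTL/N)$. When there are many options, a partial model attains this bound.

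## 1 Introduction

A planning agent draws on what it learned in training and on what it can discover by search. The learned part may be a policy prior, a value function or a generative model. It may also be a code that has no meaning until it is combined with the simulator's answers. A partial world model is a much simpler object: a set of afforded state-option pairs together with their outcomes.

Khetarpal et al. (2026) ask whether large models can be regarded as partial world models. Building on Richens et al. (2025), they recover afforded transitions from an agent that is competent on specially designed diagnostic tasks. They also show that a good partial model speeds up search. The converse of the second result remains open. If an agent searches quickly on ordinary goal-reaching tasks, would a small partial model have done as well?

The closest general answer comes from cryptography. *Presampling* replaces $B$ bits of advice about a random table by about $BT$ fixed entries, where $T$ is the number of later queries (Unruh, 2007; Coretti et al., 2018). In planning, $T$ can be exponential in the plan length, so this partial model can be as large as the world. We remove the factor $T$. The main observation is that a planner must reach a state before it can simulate from it. A state that many searches consult is then also a state from which a stored route helps many tasks.

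Our contributions are:

1. **A comparison framework** in which an agent may use its weights in any way, while a partial model may be used only as a list of transitions (Sec. 3).
2. **A replacement theorem** for staged search. It holds for every product prior, task distribution and training method, and the size of the model does not depend on $T$ (Theorem 1).
3. **A tradeoff between memory, search and depth** in random worlds. It is tight up to logarithmic factors and is attained by a partial model (Theorem 2).

## 2 Preliminaries

**Problem Setting.** Let $\mathcal S$ and $\mathcal O$ be finite sets of states and options. A *world* $x$ assigns a successor $x_s(o)\in\mathcal S$ to each pair $(s,o)$. We call $x_s$ the *row* of $s$. The world is drawn from a prior $\mu$. A *task* $\tau$ consists of a start state and a goal state. It is drawn from an arbitrary distribution, independently of the world. Logarithms are natural unless marked, and $\Lambda=1+\ln|\mathcal S|$.

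**Assumption 1.** *The rows $(x_s)_{s\in\mathcal S}$ are independent under $\mu$.*

Rows may have different distributions, may be known exactly, and may correlate the options at a state in any way. For example, each option may have a known intent, with each state independently drawing the set of intents it affords.

**Simulator Access.** A *call* $(s,o)$ returns $x_s(o)$. A state is *reached* if it is the start or has been returned by a call. Calls may be made at any reached state, in any adaptive order. This is the access used by rollouts, best-first search and Monte-Carlo tree search.

**Definition 1** ($(B,T)$-agent): *An agent has weights $\theta$, produced from $x$ by any randomized training procedure, with mutual information $I(\theta;x)\le B$, where $B\ge1$. Given $\theta$, a task and fresh coins, it makes at most $T$ calls. It succeeds if it reaches the goal.*

The task and coins are independent of $(\theta,x)$. Weights and coins take finitely many values, and computation is unrestricted. Any model stored in $B$ bits satisfies the information bound. We write $\beta$ for the success probability, averaged over all the randomness. Restrictions on an agent's calls apply for every value of $\theta$ in every world.

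## 3 A Framework for Comparing Implicit and Explicit Knowledge

If a planner could inspect its partial model freely, the choice of stored pairs could encode $\theta$ and the comparison would be empty. Our definition prevents this.

**Definition 2** (Partial-model planner): *A partial-model planner of size $P$ has two parts. The first is an affordance set $\mathcal{AF}(x)\subseteq\mathcal S\times\mathcal O$ of at most $P$ pairs, stored with their true successors. The second is an uninformed search, which sees only the task, its coins and the answers to its calls. The planner succeeds if the stored and the simulated transitions together contain a path from the start to the goal.*

The uninformed search may be designed for $\mu$ and the task distribution. It receives no information about the sampled world before the task begins, and it never reads $\mathcal{AF}(x)$.

**Definition 3** (Depth and stages): *An agent has depth $L$ if each call is at a state joined to the start by a path of fewer than $L$ earlier calls. It is $L$-staged if there is a fixed ranking $\rho:\mathcal S\to\{1,\dots,L\}$ such that each call is at a state joined to the start by a path of earlier calls along which $\rho$ strictly increases.*

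For example, if states carry a step counter modulo $L$ that starts at zero, every agent of depth $L$ is $L$-staged. A staged agent may backtrack freely, merge repeated states, and use its deepest calls to choose its shallowest ones.

To turn landmarks into plans, we use a quantitative form of the communicating assumption of Khetarpal et al. (2026).

**Assumption 2.** *In every world in the support of $\mu$, any state can be reached from any other in at most $D$ steps. The task distribution uses at most $G$ different goals.*

The number of start states is unrestricted.

## 4 Theoretical Analysis

Sec. 4.1 treats staged search under any prior satisfying Assumption 1. Sec. 4.2 drops the stage structure and treats the uniform prior.

### 4.1 A Small Partial Model Replaces Any Pretrained Model

**Theorem 1** (Replacement by a Partial World Model). *Suppose Assumption 1 holds and an $L$-staged $(B,T)$-agent succeeds with probability $\beta$. For every $\varepsilon\in(0,1)$ there are a fixed set of landmarks $V\subseteq\mathcal S$ and an uninformed search making at most $T'$ calls, with*

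$$
|V|\le \frac{64\,BL\Lambda}{\varepsilon^{3}},\qquad T'\le\frac{16(L+1)\,T}{\varepsilon^{2}},
$$

*such that the search reaches a landmark or the goal with probability at least $\beta-\varepsilon$.*

*If Assumption 2 also holds, there is a partial-model planner of size $(|V|+G)D$ that makes at most $T'$ calls and succeeds with probability at least $\beta-\varepsilon$, using plans of length at most $L+2D$.*

The proof is in Appendix A.2. The model has a task-agnostic part, which routes each landmark to one home state. It also has a task-specific part, which routes the home state to each goal. The landmarks are chosen before the world is drawn, so these routes are all that needs to be learned.

One cannot simply keep the agent and fix the transitions it relies on. Its weights might be masked by a checksum of $T$ simulator answers, so that changing any one of them ruins it. The proof instead redraws the world one rank at a time. At each rank, the agent's advantage is confined to runs that call at a small set of states. The paths to those states use only ranks that have already been redrawn, so an uninformed search can find them. A variational argument then combines these searches into one.

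### 4.2 Partial Models Attain the Optimal Tradeoff Between Memory and Search

In the *random world*, $\mathcal S=\{1,\dots,N\}$ and all successors $x_s(o)$ are independent and uniform. The start is uniform and the goal is fixed. The same state can now occur at any depth.

**Theorem 2** (Memory, Search and Depth). *There are absolute constants $C,c>0$ such that the following holds in the random world whenever $3\le L\le T\le\sqrt N$.*

*(a) For any number of options, every $(B,T)$-agent of depth $L$ has*

$$
\beta\le C\,\frac{BTL\,\log^5 N}{N}.
$$

*(b) If $|\mathcal O|\ge 3N\ln N$, then for every integer $P\ge1$ some partial-model planner of size $P$ succeeds with probability at least*

$$
c\,\min\{1,\;PTL/N\}.
$$

*This planner can be implemented as an $(O(P\log N),T)$-agent of depth $L$.*

The proof is in Appendix A.3. Presampling gives only $\widetilde O(BT^2/N)$, which says nothing at $T=\sqrt N$. At that budget and polylogarithmic depth, Theorem 2 shows that constant success needs $\widetilde\Omega(\sqrt N)$ bits, whatever the architecture.

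## 5 Illustration: Both Parts of the Model Are Needed

Two small worlds show that the size in Theorem 1 must grow with both $B$ and $G$.

**Dependence on $B$.** Take $m$ equally likely starts and one goal. At each start, one random option out of $n\ge m$ leads to the goal and the others do nothing. The goal has known options back to the starts. An agent with $m\lceil\log_2 n\rceil$ bits succeeds in one call. A partial-model planner of size $P$ with $T'$ calls succeeds with probability at most $P/m+T'/n$. For large $n$, its size must be linear in $B$ up to a logarithmic factor.

**Dependence on $G$.** Let the start have options leading to $n$ known states $u_1,\dots,u_n$. Each $u_i$ leads to an independent uniform goal $f(i)$ among $G=\lfloor n/(3\ln n)\rfloor$ goals, and each goal leads back to the start. With high probability $f$ is onto. Reaching a uniform goal means inverting $f$, which is possible for every function with $\widetilde O(n^{3/4})$ bits and evaluations (Fiat and Naor, 1999). A partial-model planner succeeds with probability at most $(P+T')/G$.

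> **Key Insight:** Implicit knowledge can beat explicit storage when it is shared among many goals. With few goals, in the settings above, sharing it among many starts gives no comparable gain.

## 6 Related Work

**World models from competence.** Richens et al. (2025) recover transition probabilities from goal-conditioned policies. Later work treats affordances (Khetarpal et al., 2026), stochastic agents (Cifuentes, 2026), average regret (Nayebi, 2026) and local certification (Lu et al., 2026). These results assume competence on goals built to reveal a transition. Theorem 1 needs no diagnostic tasks. Its conclusion also differs: a partial model can replace the agent, whether or not one can be decoded from the weights.

**Memory in heuristic search.** Korf (1997) conjectured that search time with pattern databases is roughly the number of states divided by the memory. Eden et al. (2022) prove tradeoffs for embedding and labeling heuristics in A\*. Theorem 2 covers arbitrary stored information and arbitrary adaptive search, in a random world.

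**Preprocessing in cryptography.** Akshima et al. (2020) conjectured that, in our notation, $L$-block Merkle-Damgård collisions can be found with probability at most $\widetilde O(BTL/N+T^2/N)$. Ghoshal and Komargodski (2022) proved this for constant $L$, and Akshima, Guo and Liu (2022) proved it for $BT^2\le N$. Inequality (8) below gives it for all parameters when the adversary evaluates only messages of at most $L$ blocks from the challenge salt. It does not cover unrestricted adversaries. Our use of several independent runs follows the multi-instance method of these papers. The construction in Theorem 2(b) adapts the chains of Hellman (1980), as used by Akshima et al. (2020).

**Concentration for decision trees.** Our Lemma 1 is related to the read-$k$ inequality of Gavinsky et al. (2015). Dinur et al. (2025) use a variant of that inequality against non-adaptive preprocessing algorithms. Beck et al. (2012) and Alekseev et al. (2025) treat adaptive decision forests, with bounds that depend polynomially on tree depth. Our variance estimate combines the revealment argument of Schramm and Steif (2010) with the usual exponential-moment proof of the level-one inequality.

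## 7 Discussion

In the settings studied here, the benefit of pretraining for search can be reproduced by an explicit partial model of comparable size. This gives a converse to the speedup result of Khetarpal et al. (2026).

The results have limits. Options are deterministic and rows are independent, so regularities shared across states count as part of the prior. Theorem 1 counts calls and memory, and it gives no efficient way to construct the planner. Its stored routes may be longer than the agent's plans and need not be staged. We have not proved a replacement theorem for general priors without stages, or for worlds with dead ends. We also leave open Theorem 2(a) for $T>\sqrt N$.

## Impact Statement

This work is theoretical, and we foresee no direct societal consequences.

## References

- Akshima, Cash, D., Drucker, A., and Wee, H. Time-space tradeoffs and short collisions in Merkle-Damgård hash functions. *CRYPTO*, 2020.
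- Akshima, Guo, S., and Liu, Q. Time-space lower bounds for finding collisions in Merkle-Damgård hash functions. *CRYPTO*, 2022.
- Alekseev, Y., Göös, M., Myasnikov, K., et al. Sampling permutations with cell probes is hard. arXiv:2512.02724, 2025.
- Beck, C., Impagliazzo, R., and Lovett, S. Large deviation bounds for decision trees and sampling lower bounds for AC0-circuits. *FOCS*, 2012.
- Cifuentes, S. General agents contain world models, even under partial observability and stochasticity. arXiv:2602.03146, 2026.
- Coretti, S., Dodis, Y., Guo, S., and Steinberger, J. Random oracles and non-uniformity. *EUROCRYPT*, 2018.
- Dinur, I., Keller, N., and Marmor, A. Non-adaptive cryptanalytic time-space lower bounds via a Shearer-like inequality for permutations. arXiv:2505.00894, 2025.
- Eden, T., Indyk, P., and Xu, H. Embeddings and labeling schemes for A\*. *ITCS*, 2022.
- Fiat, A. and Naor, M. Rigorous time/space trade-offs for inverting functions. *SIAM Journal on Computing*, 1999.
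- Gavinsky, D., Lovett, S., Saks, M., and Srinivasan, S. A tail bound for read-k families of functions. *Random Structures & Algorithms*, 2015.
- Ghoshal, A. and Komargodski, I. On time-space tradeoffs for bounded-length collisions in Merkle-Damgård hashing. *CRYPTO*, 2022.
- Hellman, M. A cryptanalytic time-memory trade-off. *IEEE Transactions on Information Theory*, 1980.
- Khetarpal, K., Comanici, G., Richens, J., Shar, J., Xia, F., Orseau, L., Faust, A., and Precup, D. Affordances enable partial world modeling with LLMs. arXiv:2602.10390, 2026.
- Korf, R. Finding optimal solutions to Rubik's Cube using pattern databases. *AAAI*, 1997.
- Lu, Y., Wu, Y., Lu, X., and Li, T. World models in pieces: Structural certification for general agents. *ICML*, 2026.
- Nayebi, A. What capable agents must know: Selection theorems for robust decision-making under uncertainty. arXiv:2603.02491, 2026.
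- Richens, J., Abel, D., Bellot, A., and Everitt, T. General agents contain world models. arXiv:2506.01622, 2025.
- Schramm, O. and Steif, J. Quantitative noise sensitivity and exceptional times for percolation. *Annals of Mathematics*, 2010.
- Unruh, D. Random oracles and auxiliary input. *CRYPTO*, 2007.

# Appendix

## A Theoretical Derivations

### A.1 A Pruning Lemma

**Setup.** Let $\mu=\prod_{i\in I}\mu_i$ be a product measure on a finite set, and let $\Lambda\ge\sum_{m=1}^{|I|}1/m$ with $\Lambda\ge 1$. Let $\omega$ be a random index with finite range, independent of $x$. For each $\omega$, a decision tree adaptively reads a set $Q(\omega,x)\subseteq I$ of coordinates and outputs $F(\omega,x)\in[0,1]$. For $V\subseteq I$ and $\delta\in(0,1]$, define

$$
F_V=F\cdot\mathbf 1[Q\cap V=\emptyset],\qquad 
\Psi_\delta(x)=\min_{V\subseteq I}\big\{\mathbb E_\omega F_V(\omega,x)+\delta|V|\big\},\qquad 
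\bar F=\mathbb E_{\omega,\,x\sim\mu}F .
$$

Thus we may discard all trees that read a coordinate, at a price of $\delta$ per coordinate.

**Lemma 1.** *Let $\nu$ be a distribution with $\Delta=\mathrm{KL}(\nu\|\mu)<\infty$. For every $\eta\in(0,1]$,*

$$
\mathbb E_{\nu}\Psi_\delta\le \bar F+\delta\Delta/\eta+\eta\Lambda. \tag{1}
$$

*Moreover,*

$$
\mathbb E_{\nu}\Psi_\delta\le 2\bar F+12\,\delta\Lambda\ln(e/\delta)\,(\Delta+1). \tag{2}
$$

*Proof.* Draw $x\sim\nu$ and reveal its coordinates in an independent uniformly random order. We maintain a set $V$, initially empty.

At any moment let $U$ be the set of unrevealed coordinates. Write $\mathbb E'$ for expectation over $\omega$ and over values on $U$ drawn from $\mu$, with the revealed values fixed. Put

$$
M=\mathbb E'F_V,\qquad Z=M+\delta|V|,\qquad a_i=\mathbb E'\big[F_V\,\mathbf 1[i\in Q]\big].
$$

Before each reveal, while some $i\in U$ has $a_i>\delta$, add the least such $i$ to $V$ and recompute. Each addition lowers $M$ by $a_i$ and hence lowers $Z$. So at each reveal, $a_i\le\delta$ for all $i\in U$.

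*Step 1: the effect of one reveal.* For $i\in U$ define

$$
b_i(\sigma)=\mathbb E'\big[F_V\,\mathbf 1[i\in Q]\mid x_i=\sigma\big],
$$

$$
d_i=\min(b_i,\delta)-\mathbb E_{\mu_i}\min(b_i,\delta),\qquad v_i=\mathbb E_{\mu_i}d_i^2 .
$$

Then $\mathbb E_{\mu_i}b_i=a_i$, $\mathbb E_{\mu_i}d_i=0$ and $|d_i|\le\delta$.

The product $F_V\mathbf 1[i\notin Q]$ does not depend on $x_i$. Revealing $x_i=\sigma$ therefore changes $M$ by $b_i(\sigma)-a_i$. If $b_i(\sigma)>\delta$, we add $i$ to $V$ immediately. The total change in $Z$ is then

$$
\min(b_i(\sigma),\delta)-a_i\le d_i(\sigma).
$$

*Step 2: the total variance.* Let $W=\sum_{i\in U}v_i$ and $c_0=e-2$. We claim that

$$
(1-c_0)\,W\le\delta\,M\ln(1/M). \tag{3}
$$

If $M=0$, every $b_i$ vanishes and the claim holds with $0\ln(1/0)=0$. Suppose $M>0$.

For $u\le1$ we have $e^u\le1+u+c_0u^2$. Hence

$$
\mathbb E_{\mu_i}e^{\lambda d_i}\le e^{c_0\lambda^2v_i}\qquad(0\le\lambda\le1/\delta). \tag{4}
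$$

Under $\mathbb E'$, when a tree first reads $i\in U$, the value has law $\mu_i$ given everything read before. Applying (4) at each such read shows that

$$
Y=\sum_{i\in Q\cap U}\Big(\frac{d_i(x_i)}{\delta}-\frac{c_0v_i}{\delta^2}\Big)
$$

satisfies $\mathbb E'e^Y\le1$. Jensen's inequality for the probability measure with density $F_V/M$ gives

$$
\mathbb E'[F_VY]\le M\ln\frac{\mathbb E'[F_Ve^Y]}{M}\le M\ln(1/M).
$$

Both $\min(b_i,\delta)$ and $b_i-\min(b_i,\delta)$ are nondecreasing functions of $b_i$, so their covariance is nonnegative. This gives $\mathbb E_{\mu_i}[b_id_i]\ge v_i$. Using $a_i\le\delta$,

$$
\mathbb E'[F_VY]=\sum_{i\in U}\Big(\frac{\mathbb E_{\mu_i}[b_id_i]}{\delta}-\frac{c_0a_iv_i}{\delta^2}\Big)\ge\frac{(1-c_0)W}{\delta}.
$$

This proves (3).

*Step 3: summing the changes.* Let $\nu_i$ be the law of $x_i$ under $\nu$ given the revealed values. The variational formula for KL divergence, together with (4) at $\lambda=\eta/\delta$, gives

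$$
\mathbb E_{\nu_i}d_i\le\frac\delta\eta\,\mathrm{KL}(\nu_i\|\mu_i)+\frac{c_0\eta}{\delta}\,v_i .
$$

The next coordinate is uniform on $U$, so $v_i$ averages to $W/|U|$. By the chain rule, the expected KL terms sum to $\Delta$ over the whole process.

Let $M_j,Z_j$ be the values after $j$ reveals and the additions to $V$ that follow them. We have $Z_0\le\bar F$. Since $c_0/(1-c_0)<e$, inequality (3) gives, for every $j\le|I|$,

$$
\mathbb EZ_j\le\bar F+\frac{\delta\Delta}{\eta}+e\eta\sum_{t<j}\frac{\mathbb E[M_t\ln(1/M_t)]}{|I|-t}.
$$

At the end, $Z_{|I|}\ge\Psi_\delta(x)$. The bound $M\ln(1/M)\le1/e$ proves (1).

For (2), use $M\ln(1/M)\le M\ln(1/\delta)+\delta/e$ and $M_t\le Z_t$. Then $z=\max_j\mathbb EZ_j$ satisfies

$$
z\le\bar F+\delta\Delta/\eta+e\eta\Lambda\ln(1/\delta)\,z+\eta\Lambda\delta .
$$

Take $\eta=1/(6\Lambda\ln(e/\delta))$. The coefficient of $z$ on the right is below $1/2$, and rearranging gives (2). ∎

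### A.2 Proof of Theorem 1

**Setup.** Set

$$
\gamma=\frac\varepsilon4,\qquad \alpha=\frac{\varepsilon^2}{16(L+1)},\qquad \eta=\frac{\varepsilon}{4L\Lambda},\qquad \delta=\frac{\varepsilon^2}{16BL\Lambda}.
$$

Let $\mathcal S_h$ be the set of states of rank $h$. In this proof $x_h$, $x_{<h}$ and $x_{\ge h}$ denote the rows of the indicated ranks. Let $y\sim\mu$ be a second world, independent of $(\theta,x)$, the task and all coins. An uninformed search with fixed landmarks performs equally well in $x$ and in $y$, so we evaluate it in $y$.

*Step 1: probes.* A *probe* is a fixed triple $(\vartheta,h,z)$. Here $\vartheta$ is a value of the weights, $h\in\{1,\dots,L+1\}$, and $z$ assigns rows to the states of rank at least $h$. The probe runs the agent with weights $\vartheta$ and fresh coins. It sends calls of rank below $h$ to the simulator and answers the other calls from $z$.

Suppose the agent calls at a state of rank at most $h$. It has a rank-increasing path to that state, and all calls on this path have rank below $h$. The state has therefore been reached in the actual world. So a probe is a legal uninformed search with at most $T$ calls, and it actually reaches every state of $\mathcal S_h$ at which the agent calls.

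*Step 2: choosing the search.* A *portfolio* consists of a finite list of probes, run with independent coins, and a set $V\subseteq\mathcal S$. It *wins* if it actually reaches $V$ or the goal. Choose a portfolio maximizing

$$
\Pr[\text{win}]-\alpha\cdot(\text{number of probes})-\gamma\delta|V| .
$$

The empty portfolio has nonnegative value, and only finitely many portfolios do. So a maximizer exists. It has at most $1/\alpha$ probes and $|V|\le1/(\gamma\delta)$, which are the bounds in the theorem. Let $w$ be its winning probability. It remains to show that $w\ge\beta-\varepsilon$.

For $1\le h\le L+1$ define

$$
\varphi_h=\Pr[\text{the portfolio loses}\mid\tau,y_{<h}],\qquad A_h=\mathbf 1[\varphi_j\ge\gamma\text{ for all }j\le h].
$$

These are fixed functions of $(\tau,y_{<h})$. Splitting on the first $h$ with $\varphi_h<\gamma$ shows that $\Pr[\text{lose and }A_{L+1}=0]\le\gamma$. Hence

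$$
\mathbb E[1-A_{L+1}]\le w+\gamma. \tag{5}
$$

Fix a probe $(\vartheta,h,z)$ with $h\le L$ and a set $V'\subseteq\mathcal S_h$. Let $J$ indicate that the agent inside this probe calls at a state of $V'$. This depends only on $\tau$, $y_{<h}$ and the probe's coins. Adding the probe and $V'$ to the portfolio raises its winning probability by at least

$$
\mathbb E[\varphi_hJ]\ge\gamma\,\mathbb E[A_hJ].
$$

The added penalty is at most $\alpha+\gamma\delta|V'|$. By maximality,

$$
\mathbb E[A_hJ]-\delta|V'|\le\alpha/\gamma. \tag{6}
$$

The same argument gives $\mathbb E[A_{L+1}J]\le\alpha/\gamma$ when $h=L+1$ and $J$ indicates that the probe reaches the goal.

*Step 3: redrawing one rank.* Let $\sigma_h$ indicate that the agent with weights $\theta$ succeeds in the hybrid world $(y_{<h},x_{\ge h})$. Then $\mathbb E\sigma_1=\beta$.

Fix $h\le L$ and condition on $(\theta,x_{>h})$. Apply Lemma 1 with the following choices:

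- The coordinates are the rows of $\mathcal S_h$.
- The index $\omega$ consists of $\tau$, the agent's coins and $y_{<h}$.
- The tree reads a row when the agent first calls at that state. It outputs $F=A_h\sigma_h$.
- The measure $\nu$ is the conditional law of $x_h$.

The index is independent of $(\theta,x)$, and it determines $A_h$. Drawing rank $h$ from the prior gives

$$
\bar F=\mathbb E[A_h\sigma_{h+1}\mid\theta,x_{>h}].
$$

By Assumption 1, the average of $\Delta$ over $(\theta,x_{>h})$ is $B_h=I(\theta;x_h\mid x_{>h})$. The chain rule gives $\sum_hB_h\le B$.

For each value of $(\theta,x_{\ge h})$, let $V'$ attain the minimum in $\Psi_\delta(x_h)$. Since $F\le F_{V'}+A_hJ$, inequality (6) for the probe $(\theta,h,x_{\ge h})$ gives

$$
\mathbb E_\omega F\le\Psi_\delta(x_h)+\alpha/\gamma .
$$

Averaging and applying (1),

$$
\mathbb E[A_h\sigma_h]\le\mathbb E[A_h\sigma_{h+1}]+\alpha/\gamma+\delta B_h/\eta+\eta\Lambda. \tag{7}
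$$

*Step 4: summing over ranks.* Put $R_h=\mathbb E[1-A_h+A_h\sigma_h]$, so that $\beta\le R_1$. Since $A_{h+1}\le A_h$ and $\sigma_{h+1}\le1$, inequality (7) implies

$$
R_h\le R_{h+1}+\alpha/\gamma+\delta B_h/\eta+\eta\Lambda .
$$

By (5) and the last sentence of Step 2, $R_{L+1}\le w+\gamma+\alpha/\gamma$. Therefore

$$
\beta\le w+\gamma+(L+1)\frac\alpha\gamma+\frac{\delta B}{\eta}+L\eta\Lambda=w+\varepsilon .
$$

*Step 5: the partial model.* Under Assumption 2, fix a home state. Store a shortest path from each landmark to the home state, and from the home state to each goal. This uses at most $(|V|+G)D$ pairs. Whenever the portfolio wins, it has a simulated path of length at most $L$ to a landmark or the goal. In the first case, at most $2D$ stored transitions complete the plan. ∎

### A.3 Agreement Between Searches and Proof of Theorem 2

**Setup.** Put

$$
r=\lceil\log_2N\rceil,\qquad p=148\,r^2TL/N,\qquad \kappa=4p.
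$$

Let $\omega$ denote the start and the agent's coins. For fixed weights and world, and for $V\subseteq\mathcal S$, define

$$
a_V(v)=\Pr_\omega[\text{the agent reaches }v\text{ without having called at any state of }V].
$$

The call that first returns $v$ is included in this condition. We first show that searches with fixed weights rarely agree on a state.

**Lemma 2.** *For any fixed weights and $x\sim\mu$, we have $\mathbb E\sum_v a_\emptyset(v)^r\le\kappa^r$.*

*Proof.* Fix $v$. The quantity $\mathbb E\,a_\emptyset(v)^r$ is the probability that $r$ independent runs in the same world all reach $v$. Perform these runs in sequence, sampling each successor when it is first requested.

Call each start and each newly sampled successor a *draw*. Each draw is uniform given the past, and there are at most $q=r(T+1)\le2r\sqrt N$ of them. A *repeat* is a draw equal to an earlier draw. With $m=24r^2$,

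$$
\Pr[\text{at least }m\text{ repeats}]\le\binom qm\Big(\frac qN\Big)^m\le\Big(\frac{eq^2}{mN}\Big)^m\le2^{-m}\le N^{-r}\le p^r .
$$

Let $\mathrm{In}(v)$ be the set of states that have a path to $v$ in the graph of calls made so far, including $v$ itself. We bound its size while there have been at most $m$ repeats.

Call a state *special* if it has been drawn at least twice. There are at most $m$ special states, with at most $2m$ incoming edges in total. Any other drawn state is either a start with no incoming edge, or a non-start with exactly one.

The *stem* of an edge is the sequence of non-special states obtained by walking backward from its tail, for as long as this is possible. The tail is joined to a start by a path with at most $L$ states, and that path must contain the stem. So each stem has at most $L$ states.

Every state of $\mathrm{In}(v)$ is $v$, is special, or lies on the stem of an edge entering one of these. Hence

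$$
|\mathrm{In}(v)|\le(m+1)+(2m+1)L\le74r^2L .
$$

A run that reaches $v$ must make a draw that lands in the current $\mathrm{In}(v)$. Otherwise this set would stay unchanged throughout the run and would not contain its start. Given the earlier runs, the probability of making such a draw while there have been at most $m$ repeats is at most $2T\cdot74r^2L/N=p$.

It follows that $\mathbb E\,a_\emptyset(v)^r\le2p^r$. Sum over $v$ and use $2N\le4^r$. ∎

**Proof of Theorem 2(a).** We may assume $\kappa\le1$, since the bound is otherwise trivial. We apply Lemma 1 twice, with the rows as coordinates and $\nu$ the law of $x$ given $\theta$. In both cases $\Delta$ averages to at most $B$.

*Step 1: trained searches also rarely agree.* Take the index $(\omega_i,t_i)_{i\le r}$, with the $\omega_i$ independent and the $t_i$ independent and uniform on $\{0,\dots,T\}$. Number the distinct states reached by a run from $0$, in order of appearance.

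The tree executes run $i$ until it reaches its state number $t_i$ or halts. It outputs $1$ if these $r$ states all exist and coincide, and $0$ otherwise. For every $V$, the average of $F_V$ over the index is

$$
(T+1)^{-r}\sum_va_V(v)^r .
$$

Set $\delta=(\kappa/(T+1))^r$. Lemma 2 gives $\bar F\le\delta$. Also $\Psi_\delta=\delta K$, where

$$
K(\theta,x)=\min_V\Big\{|V|+\sum_v\big(a_V(v)/\kappa\big)^r\Big\}.
$$

Since $\ln(e/\delta)\le1+r\ln N$, inequality (2) gives

$$
\mathbb EK\le2+12\Lambda(1+r\ln N)(B+1)=O(B\log^3N).
$$

*Step 2: small sets are rarely visited.* Fix $(\theta,x)$, let $V$ attain the minimum defining $K$, and let $U$ be any set of states. If a run calls at a state of $U$, consider the first state of $U\cup V$ at which it calls. It reached this state without any call in $V$. Using $u\le1+u^r$ for $u\ge0$,

$$
\Pr_\omega[\text{some call is in }U]\le\sum_{v\in U\cup V}a_V(v)\le\kappa|U|+\kappa K .
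$$

*Step 3: success.* Now let $F$ be the success indicator of a single run. By Step 2,

$$
\mathbb E_\omega F\le\mathbb E_\omega F_U+\kappa|U|+\kappa K\qquad\text{for every }U.
$$

Minimizing over $U$ gives $\mathbb E_\omega F\le\Psi_\kappa(x)+\kappa K$.

Let $\beta_0$ be the agent's success probability in a world independent of its weights. Applying (2) once more,

$$
\beta\le2\beta_0+O(\kappa B\log^3N)=2\beta_0+O\Big(\frac{BTL\log^5N}{N}\Big). \tag{8}
$$

In an independent world every draw is uniform, so $\beta_0\le(T+1)/N$. ∎

Inequality (8) holds for any success event determined by the run. Finding a collision requires a repeated draw, so in that case $\beta_0\le(T+1)^2/N$. This gives the bound mentioned in Sec. 6. That bound is trivial for $T>\sqrt N$, and the proof of (8) did not use $3\le L\le T$.

**Proof of Theorem 2(b).** Set

$$
\ell=\lfloor(L-1)/2\rfloor,\qquad n=\min\{N,\lceil8\ell N/T\rceil\},\qquad X=\{1,\dots,n\}.
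$$

Then $\ell\ge L/4$ and $4\ell^2\le n\le9\ell N/T$. Put $m=\min\{P,\lfloor n/(4\ell^2)\rfloor\}\ge1$.

*The search.* A *hop* from $s$ tries the options in a fixed order until one has a successor in $X$. Call that successor $f(s)$. So that $f$ is always defined, extend each row by an imaginary infinite sequence of independent uniform successors. Then $f:\mathcal S\to X$ is a uniformly random function. It is independent of the numbers of calls needed for the hops, each of which has mean $N/n$.

The search makes $2\ell$ hops from the start and is cut off after $T-1$ calls. It never uses an imaginary option, because $T\le|\mathcal O|$. If $n=N$, it always finishes. Otherwise, given $f$, the expected cost of the hops is at most $2\ell N/n\le T/4$. By Markov's inequality it then finishes with probability at least $3/4$.

*The model.* Draw $u_1,\dots,u_m$ independently and uniformly from $X$. For each landmark $f^\ell(u_i)$, store an option that leads directly to the goal, chosen among the first $\lceil3N\ln N\rceil$. Every state has such an option, except with total probability at most $N(1-1/N)^{3N\ln N}\le N^{-2}$.

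*Success.* Let $\Gamma=\{f^j(u_i):i\le m,\ 0\le j<\ell\}$. Expose the $m$ chains in order. Each contributes $\ell$ new states with probability at least $1-m\ell^2/n\ge3/4$. So $\mathbb E|\Gamma|\ge3m\ell/4$.

Condition on the chains. The values of $f$ outside $\Gamma$ remain independent and uniform. Consider a start outside $\Gamma$ and any $j\le\ell$. The first $j-1$ hops avoid $\Gamma$ and all earlier states of the walk with probability at least

$$
1-\ell(m\ell+\ell)/n\ge1/2.
$$

Hop $j$ then enters $\Gamma$ with probability $|\Gamma|/n$. These events are disjoint for different $j$. So from any start, the walk meets $\Gamma$ within $\ell$ hops with probability at least $\ell|\Gamma|/(2n)$. From there it reaches a landmark within $\ell$ further hops.

Since $N\ge9$ and $m\ell^2/n\ge1/N$, the planner succeeds with probability at least

$$
\frac34\cdot\frac{3m\ell^2}{8n}-\frac1{N^2}\ \ge\ \frac{m\ell^2}{6n}\ \ge\ \frac16\min\Big\{\frac18,\ \frac{PTL}{36N}\Big\}.
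$$

By averaging, the auxiliary randomness in the model can be fixed without lowering this probability.

The model occupies $O(P\log N)$ bits. An agent can perform the same hops and make one last call with the stored option. It uses at most $T$ calls and has depth $2\ell+1\le L$. ∎
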